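# Sharp Convergence Bounds for Multi-agent Systems with Compasses: Bidirectional Graphs and Switching Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Shi and Johansson proved agreement for nonlinear agents whose velocities lie in a strict tangent cone of a local supporting hyperrectangle. This paper studies how slow such systems can be. For cooperative networks on any fixed connected bidirectional graph, we find the exact worst-case disagreement at every time, given the cone parameter and a concave modulus of continuity. It depends on the graph only through its diameter, and one protocol attains it on all these graphs. The same formula governs decay to zero on fixed connected unbalanced graphs with symmetric signs, with a negative-walk length in place of the diameter. For Lipschitz cooperative–antagonistic systems with a dwell time and uniform joint strong connectivity, Meng, Shi and Johansson conjectured that convergence need not be exponential. We show that the modulus disagreement exceeds $\varepsilon$ for a total time $O(\log^2(1/\varepsilon))$, that this order is attained, and that no decay rate holds at all times. When the graph is fixed, connected and bidirectional and the arc signs switch with a short dwell time, we determine the worst-case leading coefficient within a factor of five.

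## 1 Introduction

Classical agreement theorems require each agent to move into the convex hull of its neighbors [2, 3]. Meng, Shi and Johansson [1] showed that agents with common reference directions may use the supporting hyperrectangle instead. Their condition prescribes a minimum inward speed on the boundary of the hyperrectangle and leaves the interior free. For cooperative networks they obtained an exponential rate, which deteriorates exponentially in the cube of the number of agents. For the signed interactions of Altafini [4] they obtained agreement in absolute value, and conjectured that it is not exponential in general.

Tight worst-case rates are known for classes of linear protocols [5, 6]. The closest nonlinear result is due to Amir, Nazarov and Peres [7]. For the asynchronous midrange rule, they prove an upper bound quadratic in the diameter and a nearly matching lower bound on particular graphs. Gan [8] gives a diameter lower bound on every connected graph, with a loss of the maximum degree.

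For switching signed networks, convergence criteria appear in [9, 10]. Liu, Chen, Başar and Belabbas [9] give balance conditions for exponential convergence of the linear discrete-time model, and remark that non-exponential examples exist. The bare failure of exponential convergence is therefore not new. To our knowledge, no sharp estimate has been available to replace it.

This paper treats the whole class of protocols allowed by the cone condition of [1]. There are two groups of results.

- On each fixed connected bidirectional graph, we compute the exact worst case over the class at every time. For cooperative networks it depends only on the diameter. For diameter at least three, it decays exponentially if and only if the modulus of continuity is Lipschitz. There is an equally exact result for unbalanced graphs with symmetric signs.
- Under the hypotheses of [1, Theorem 2], the time spent outside $\varepsilon$-agreement in absolute value is $O(\log^2(1/\varepsilon))$. Every protocol family containing two suitable modes attains this order for some switching signal. On a fixed connected bidirectional graph with a short dwell time, the diameter determines the worst-case leading coefficient within a factor of five.

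Several tools are borrowed. Tracking a modulus of continuity of the state is the method of [7] and, for parabolic equations, of [11]. Comparison with functions of distance is familiar from biased tug-of-war [12]. The lifting of signed networks is due to Hendrickx [13]. Counting the times of large motion when no pointwise rate exists has precedents for averaging systems [14] and for products of projections [15].

Sections 2 and 3 contain preliminaries and the model. Section 4 states the results. Sections 5 and 6 prove them for cooperative and cooperative–antagonistic networks, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Graph theory

An arc $(j,i)$, with $j\ne i$, means that $j$ is a neighbor of $i$. A graph is *bidirectional* if the reverse of each arc is an arc. In that case $\operatorname{dist}$ denotes graph distance.

A switching graph is *uniformly jointly strongly connected* with window $T$ if the union of its graphs over every interval of length $T$ is strongly connected.

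Each arc $(j,i)$ has a sign $s^{ij}\in\{\pm1\}$. A walk is *negative* if the product of its signs is $-1$. A signed graph is *balanced* if there is $b\in\{\pm1\}^n$ with $s^{ij}=b_ib_j$ on all arcs. A time interval is balanced if a single $b$ works throughout it.

### 2.2 Maxima and comparison

**Lemma 1.** *Let $g$ be the maximum of finitely many absolutely continuous functions $g_v$. For almost every $t$, we have $\dot g(t)=\dot g_v(t)$ for every $v$ attaining the maximum.*

*Proof.* The function $g-g_v$ is nonnegative, so its derivative vanishes at each zero where it is differentiable. $\square$

Differential inequalities below hold almost everywhere. We also use Kamke's theorem [16]: if $H$ is Lipschitz and each component $H_j$ is nondecreasing in every variable other than the $j$th, then the flow of $\dot q=H(q)$ preserves the componentwise order.

## 3 Multi-agent Network Model

### 3.1 Nonlinear multi-agent dynamics

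There are $n\ge2$ agents with states $x_i\in\mathbb R^d$, evolving by
$$\dot x=f_{\sigma(t)}(x),\qquad t\ge0. \tag{1}$$
Each mode $p$ has a signed graph and a continuous vector field $f_p$. The component $f_p^i$ depends only on the states of $i$ and its neighbors. A mode is *cooperative* if all its signs are positive.

**Assumption 1.** The signal $\sigma$ is constant on intervals $[t_l,t_{l+1})$, where $t_0=0$ and $t_{l+1}-t_l\ge\tau>0$.

### 3.2 Tangent cone and modulus of continuity

For a mode $p$, an agent $i$ and a coordinate $k$, let $I$ be the smallest interval containing $x_{ik}$ and the values $s^{ij}x_{jk}$ of all neighbors $j$. Fix $\gamma>0$.

**Assumption 2.** If $x_{ik}=\max I$, then $f_p^{ik}(x)\le-\gamma|I|$. If $x_{ik}=\min I$, then $f_p^{ik}(x)\ge\gamma|I|$.

This is the $\gamma$-strict tangent cone condition of [1, Assumptions 3 and 5], written in coordinates. By Lemma 1, it makes $\max_i|x_{ik}|$ nonincreasing for each $k$.

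Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\omega(0)=0$ and $\omega(r)\ge2\gamma r$.

**Assumption 3.** If $x$ and $x'$ differ only in the entry $(i,k)$, then $|f_p^{ik}(x)-f_p^{ik}(x')|\le\omega(|x_{ik}-x'_{ik}|)$ for all $p$.

The bound $\omega(r)\ge2\gamma r$ is forced once an agent has two neighbors, as is seen by moving $x_{ik}$ from one end of $I$ to the other.

We call $\omega(r)=Lr$ the *Lipschitz case*. Assumption 3 is used only on the invariant cube $\|x\|_\infty\le\|x(0)\|_\infty$. Hence the Lipschitz case covers the uniformly locally Lipschitz systems of [1, Theorems 1 and 2].

### 3.3 Agreement metrics

Define the disagreement and the modulus disagreement by
$$V(x)=\max_{i,j,k}(x_{ik}-x_{jk}),\qquad \Delta(x)=\max_{i,j,k}(|x_{ik}|-|x_{jk}|).$$
For a solution of (1), let $\mathcal T(\varepsilon)$ be the Lebesgue measure of $\{t\ge0:\Delta(x(t))>\varepsilon\}$.

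## 4 Main Results

### 4.1 Cooperative networks

Put $a(r)=\omega(r)-\gamma r$ for $r\ge0$, and $a(r)=0$ for $r<0$. On $[0,\infty)$ this function is concave and at least $\gamma r$, so it is nondecreasing and subadditive there.

For an integer $D\ge1$ let $h=\lceil D/2\rceil$, and consider
$$\dot w_j=a(w_{j+1}-w_j)-\gamma(w_j-w_{j-1}),\qquad j=1,\dots,h. \tag{2}$$
The boundary conventions are $w_{h+1}=w_h$, together with $w_0=0$ for even $D$ and $w_0=-w_1$ for odd $D$. For $\rho>0$, there is a unique solution with $w_1(0)=\dots=w_h(0)=\rho$ (Lemma 3). Write
$$W_D(t,\rho)=w_h(t).$$

With $r=\max I-x_{ik}$ and $r'=x_{ik}-\min I$, define the *lazy protocol* by
$$f^{ik}(x)=F^0(r,r'):=\operatorname{median}\{\gamma r-a(r'),\ 0,\ a(r)-\gamma r'\}. \tag{3}$$
It uses only the position of the supporting hyperrectangle relative to the agent. It satisfies Assumptions 2 and 3 (Section 5.3).

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose all modes are cooperative and have the same connected bidirectional graph, of diameter $D$. If $V(x(0))\le2\rho$, then*
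$$V(x(t))\le 2W_D(t,\rho)\qquad\text{for all }t\ge0.$$
*On every such graph and for every $\rho>0$, the lazy protocol has a solution with equality for all $t\ge0$.*

Thus the number of agents, the degrees and the dimension have no effect on the worst case once $D$ is given.

**Corollary 1.**

*(i) In the Lipschitz case, put $\kappa=L/\gamma-1\ge1$. Then $W_D(t,\rho)=\rho P_D(t)$, where $e^{-\lambda_Dt}\le P_D(t)\le Ce^{-\lambda_Dt}$ for positive constants $\lambda_D,C$ depending only on $D,\gamma,L$. Moreover,*
$$\int_0^\infty P_D(t)\,dt=S_D:=\frac1\gamma\sum_{0\le j<D/2}\Big(\frac D2-j\Big)\kappa^j,\qquad \frac1{S_D}\le\lambda_D\le\frac2{S_D}.$$

*(ii) Let $D\ge3$ and $\omega(r)=2\gamma r+Kr^\alpha$, with $K>0$ and $0<\alpha<1$. For large $t$, the function $W_D(t,\rho)$ lies between two positive multiples of $t^{-1/(\alpha^{1-h}-1)}$.*

*(iii) The function $W_D(\cdot,\rho)$ decays exponentially if and only if $D\le2$ or $\sup_{r>0}\omega(r)/r<\infty$.*

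By (iii), Lipschitz continuity in [1, Theorem 1] cannot be replaced by any weaker concave modulus, even without switching.

**Example 1.** For $L=2\gamma$, the lazy protocol steers each agent toward the center of its hyperrectangle. System (2) is then the odd part of the heat equation on a path, and $\lambda_D=2\gamma(1-\cos\frac{\pi}{D+1})$. For any fixed $L>2\gamma$, the rate is instead of order $\gamma\kappa^{-D/2}$.

Iterating Theorem 1 gives the best bound independent of $n$ for switching among graphs of bounded diameter.

**Corollary 2.** *Let Assumptions 1–3 hold and let $D\ge2$. Suppose each mode is cooperative, with a connected bidirectional graph of diameter at most $D$. Put $\rho_0=V(x(0))/2>0$ and $\rho_{l+1}=W_D(t_{l+1}-t_l,\rho_l)$. Then $V(x(t_l))\le2\rho_l$. For prescribed $\rho_0$ and switching times $t_1,\dots,t_N$, some such network has equality for all $l\le N$.*

### 4.2 Cooperative–antagonistic networks

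Consider a connected bidirectional unbalanced graph with symmetric signs, $s^{ij}=s^{ji}$. Let $\ell$ be the least integer such that every agent lies on a negative closed walk of length at most $\ell$.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose all modes have this signed graph. If $\|x(0)\|_\infty\le\rho$, then $\|x(t)\|_\infty\le W_\ell(t,\rho)$ for all $t\ge0$. On every such graph and for every $\rho>0$, the lazy protocol has a solution with equality for all $t\ge0$.*

**Example 2.** If every agent lies on a negative triangle, then $\ell=3$, whatever the size and diameter of the network.

We next allow directed switching graphs with arbitrary signs.

**Theorem 3.** *Let Assumptions 1–3 hold in the Lipschitz case.*

*(i) If the graph is uniformly jointly strongly connected with window $T$, then*
$$\mathcal T(\varepsilon)\le C\log^2\frac{\|x(0)\|_\infty}{\varepsilon}\qquad\text{for }0<\varepsilon\le\tfrac12\|x(0)\|_\infty,$$
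*where $C$ depends only on $n,\gamma,L,T,\tau$.*

*(ii) Suppose one mode is cooperative and strongly connected. Suppose that in another mode some agent has an antagonistic neighbor and some agent has none. Let $\tau\le\gamma/(16L^2)$. Then a uniformly jointly strongly connected signal using these two modes has a solution with*
$$\mathcal T(\varepsilon)\ge c\log^2(1/\varepsilon)$$
*for some $c>0$ and all small $\varepsilon$. For every positive function $\chi(t)\to0$, another such signal has a solution with $\limsup_{t\to\infty}\Delta(x(t))/\chi(t)=\infty$.*

**Remark 1.** Since [1] permits any positive dwell time, part (ii) confirms its conjecture for every protocol family with two such modes. By part (i), for large $t$ we have $\Delta\le e^{-c\sqrt t}\|x(0)\|_\infty$ on at least half of $[0,t]$. The first solution in part (ii) has $\Delta\ge e^{-C\sqrt t}$ on $[0,t]$ outside a set of measure $O(\sqrt t)$. In this sense the sharp rate is a stretched exponential with exponent $1/2$.

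Finally, fix a connected bidirectional graph of diameter $D$. Consider all systems satisfying Assumptions 1–3 whose modes have this graph. The signs may depend on the mode, and opposite arcs may have different signs. Let $\mathcal T^*(\varepsilon)$ be the supremum of $\mathcal T(\varepsilon)$ over these systems, their switching signals, and all $\|x(0)\|_\infty\le1$.

**Theorem 4.** *In the Lipschitz case with $L\tau\le1/10$,*
$$\frac{\Lambda_D}5\le\liminf_{\varepsilon\to0}\frac{\mathcal T^*(\varepsilon)}{\log^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\mathcal T^*(\varepsilon)}{\log^2(1/\varepsilon)}\le\Lambda_D,
\qquad \Lambda_D=\frac{1+\kappa+\dots+\kappa^D}{\gamma\tau\lambda_D}.$$

The coefficient grows like $D^3$ when $L=2\gamma$, and like $\kappa^{3D/2}$ for fixed $L>2\gamma$.

## 5 Cooperative Multi-agent Systems

Fix a coordinate $k$ and write $z_v=x_{vk}$. Let $M_v$ and $m_v$ be the largest and smallest values among the neighbors of $v$, and put $\operatorname{osc}z=\max z-\min z$. In all constructions the other coordinates start at zero and stay there.

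### 5.1 Velocity bounds

**Lemma 2.** *A node without neighbors is at rest. Every other node satisfies*
$$\gamma(M_v-z_v)-a(z_v-m_v)\le\dot z_v\le a(M_v-z_v)-\gamma(z_v-m_v). \tag{4}$$

*Proof.* The first claim is Assumption 2 with $|I|=0$. If $z_v\ge M_v$, the upper bound is also Assumption 2. Otherwise, replace $z_v$ by $M_v$ and use Assumptions 2 and 3 to get
$$\dot z_v\le-\gamma(M_v-m_v)+\omega(M_v-z_v).$$
This is the upper bound in (4). The lower bound is symmetric. $\square$

In particular, $\max z$ is nonincreasing and $\min z$ is nondecreasing.

### 5.2 Pairs of agents

A *subsolution* of (2) satisfies it with $\le$, and a *supersolution* with $\ge$, under the same boundary conventions.

**Lemma 3.** *A subsolution that starts below a supersolution stays below it. The solution with constant initial value $\rho$ exists for all time and is unique. It is nonincreasing in $t$ for $j\ge1$, and nondecreasing in $j$.*

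*Proof.* Let $u$ be the subsolution, $\bar u$ the supersolution, and $E=\max_{1\le j\le h}(u_j-\bar u_j)$. If $E>0$ and $j$ attains it, then $u_{j\pm1}-u_j\le\bar u_{j\pm1}-\bar u_j$, including at the boundary. Hence $\dot E\le0$, which proves comparison and uniqueness.

Zero is a solution and the constant $\rho$ is a supersolution. A local solution, which exists by continuity, is therefore bounded and global. Since $w(t')\le w(0)$, comparison gives $w(t+t')\le w(t)$. Finally, $\dot w_j\le0$ and $a\ge0$ imply $w_j\ge w_{j-1}$. $\square$

**Lemma 4.** *Let $z$ satisfy (4) on a fixed connected bidirectional graph. Suppose that at each time some maximizer and some minimizer of $z$ are within distance $D$. If $\operatorname{osc}z(0)\le2\rho$, then $\operatorname{osc}z(t)\le2W_D(t,\rho)$.*

*Proof.* For $1\le j\le h$ put $D_j=D-2(h-j)$ and
$$u_j=\tfrac12\max\{z_v-z_{v'}:\operatorname{dist}(v,v')\le D_j\}.$$
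Then $2u_h=\operatorname{osc}z$. By Lemma 3, it suffices to show that $u$ is a subsolution.

If $u_j=0$, then $z$ is constant and both sides of (2) vanish. Otherwise a maximizing pair has $v\ne v'$, and (4) gives
$$2\dot u_j\le a(r)+a(r')-\gamma\big(2u_j-(m_v-M_{v'})\big), \tag{5}$$
where $r=(M_v-z_v)^+$ and $r'=(z_{v'}-m_{v'})^+$.

The values $z_v+r$ and $z_{v'}-r'$ occur at nodes within distance $D_j+2$. Thus $r+r'\le2(u_{j+1}-u_j)$, also for $j=h$. By concavity,
$$a(r)+a(r')\le2a(u_{j+1}-u_j).$$

It remains to show that $m_v-M_{v'}\le2u_{j-1}$. If $\operatorname{dist}(v,v')\ge2$, move both nodes one step inward along a shortest path. The new nodes are within distance $D_j-2$, which gives the claim. If $v$ and $v'$ are adjacent, then
$$m_v-M_{v'}\le z_{v'}-z_v=-2u_j\le2u_{j-1}.$$
Substitution in (5) completes the proof. $\square$

### 5.3 Reproducing a path in an arbitrary graph

Besides $F^0$, we use the rule
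$$F^1(r,r')=a(r)-\gamma r'.$$
Both rules are nondecreasing in $r$ and nonincreasing in $r'$. Both have $F(0,r')=-\gamma r'$ and $F(r,0)\ge\gamma r$, so they satisfy Assumption 2.

Changing an agent's own value by $\delta>0$ changes each of $r,r'$ by at most $\delta$. It therefore changes either rule by at most $a(\delta)+\gamma\delta=\omega(\delta)$, which is Assumption 3. In the Lipschitz case both protocols are globally Lipschitz. The lazy rule is also odd: $F^0(r',r)=-F^0(r,r')$.

**Lemma 5.** *Let $F\in\{F^0,F^1\}$. Let $z$ follow $F$ on a connected bidirectional graph, and let $\psi_0\ge\dots\ge\psi_D$ follow $F$ on the path with nodes $0,\dots,D$. Fix a node $o$. Suppose that $z_v\ge\psi_D$ at all times whenever $\operatorname{dist}(o,v)>D$. If*
$$z_v\ge\psi_{\operatorname{dist}(o,v)}\qquad\text{whenever }\operatorname{dist}(o,v)\le D$$
*holds initially, then it holds at all times. The same is true with all inequalities between values reversed.*

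*Proof.* Put $\psi_{-1}=\psi_0$, and $\psi_j=\psi_D$ for $j>D$. Let $E=\max_v(\psi_{\operatorname{dist}(o,v)}-z_v)$. If $E>0$, a maximizer $v$ has $j=\operatorname{dist}(o,v)\le D$.

Every neighbor of $v$ has value at least $\psi_{j+1}-E$. If $j\ge1$, some neighbor has value at least $\psi_{j-1}-E$. Thus, at $v$, we have $r\ge\psi_{j-1}-\psi_j$ and $r'\le\psi_j-\psi_{j+1}$. Monotonicity of $F$ gives $\dot z_v\ge\dot\psi_j$, so $\dot E\le0$. The reversed statement is proved in the same way. $\square$

Suppose now that $D$ is the diameter and $\operatorname{dist}(o,o')=D$. Applying Lemma 5 from both ends shows that the bounds
$$\psi_{\operatorname{dist}(o,v)}\le z_v\le\psi_{D-\operatorname{dist}(o',v)}\qquad\text{for all }v \tag{6}$$
persist. They force $z$ to equal $\psi$ along every shortest path from $o$ to $o'$, with $\max z=\psi_0$ and $\min z=\psi_D$.

### 5.4 Proof of Theorem 1

The upper bound is Lemma 4, applied to each coordinate.

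For equality, define $\phi_j=w_{h-j}$ for $0\le j<D/2$, and extend by $\phi_{D-j}=-\phi_j$. For even $D$ this means $\phi_{D/2}=0$. By Lemma 3, $\phi_0\ge\dots\ge\phi_D$.

For $j<D/2$, equation (2) says that $\dot\phi_j=a(r)-\gamma r'$ on the path. This number is nonpositive by Lemma 3, and it is at least $\gamma r-a(r')$. It is therefore the median in (3). By oddness, $\phi$ follows the lazy rule at the remaining nodes too.

Choose $o,o'$ at distance $D$, and set
$$z_v(0)=\begin{cases}\rho,&\operatorname{dist}(o,v)<D/2,\\-\rho,&\operatorname{dist}(o',v)<D/2,\\0,&\text{otherwise.}\end{cases} \tag{7}$$
By the triangle inequality, this is well defined and satisfies (6) with $\psi=\phi$. Hence $\operatorname{osc}z(t)=\phi_0(t)-\phi_D(t)=2W_D(t,\rho)$. $\square$

Corollary 1 concerns only system (2) and is proved in the Appendix.

### 5.5 Proof of Corollary 2

The bound follows from Lemma 4 on each interval.

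For equality, use the lazy protocol with $Nh$ agents at each of $\pm\rho_0$. If $D$ is even, add one agent at zero. At time $t_l$, form a path $0,\dots,D$ with agents of value $\rho_l$ at positions $j<D/2$, agents of value $-\rho_l$ at positions $j>D/2$, and the zero agent in the middle if $D$ is even.

Join the remaining agents of value $\rho_l$ to node $1$, and those of value $-\rho_l$ to node $D-1$. They become copies of the two ends. Join all other agents to the middle node, or to both middle nodes if $D$ is odd.

This graph has diameter $D$. For every choice of opposite ends $o,o'$, it satisfies (6) with the profile $\phi$ for $\rho_l$. So all ends reach $\pm\rho_{l+1}$, and the zero agent stays at zero. Each interval uses up at most $h-1$ extreme agents on each side, so the construction can be repeated $N$ times. $\square$

## 6 Cooperative–antagonistic Multi-agent Systems

Following [13], replace agent $i$ by two *lifted nodes* $(i,\pm1)$, with values $z_{(i,s)}=sx_{ik}$. The neighbors of $(i,s)$ are the nodes $(j,ss^{ij})$, where $j$ is a neighbor of $i$. Assumptions 2 and 3 are symmetric under negation, so Lemma 2 holds for all lifted nodes.

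### 6.1 Proof of Theorem 2

The lifted graph is bidirectional and connected. The distance from $(i,1)$ to $(i,-1)$ is the length of a shortest negative closed walk through $i$. The mirror image of a maximizer of $z$ is a minimizer, so Lemma 4 applies with $D=\ell$. This proves the upper bound.

Choose mirror nodes $o,o'$ at distance $\ell$, and use (7) with $D=\ell$. These data are odd under the mirror map, so they define a state $x(0)$. Since $F^0$ is odd, the lifted solution follows $F^0$. The upper bound gives $z_v\ge-W_\ell=\phi_\ell$ at all nodes, including those farther than $\ell$ from $o$. Lemma 5 now gives $z_o\ge\phi_0=W_\ell$. $\square$

### 6.2 Balanced and unbalanced intervals

For the rest of Section 6, let $\omega(r)=Lr$ and $A=L-\gamma$. By (4),
$$|\dot z_v|\le L\max\{|z_{v'}-z_v|:v'\text{ is a neighbor of }v\}. \tag{8}$$

**Lemma 6.** *Assume the hypotheses of Theorem 3(i), and put $\bar T=(n-1)(T+2\tau)$.*

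*(a) On a balanced interval starting at $t'$, we have $\Delta(x(t))\le Ce^{-c(t-t')}\|x(t')\|_\infty$.*

*(b) For each $B>0$ there is $\theta<1$ with the following property. If $t\ge\tau$ and $[t,t+B]$ is unbalanced, then*
$$\|x(t+B+\tau+\bar T)\|_\infty\le\theta\|x(t-\tau)\|_\infty.$$

*The positive constants $C,c,\theta$ depend only on $n,\gamma,L,T,\tau$ and, for $\theta$, on $B$.*

*Proof.* Fix a coordinate. Let $\mathcal W$ be a set of lifted nodes that contains all neighbors of its members during an interval starting at $t'$. For $v\in\mathcal W$ put
$$g_v(t)=e^{L(t-t')}\big(\max_{\mathcal W}z(t')-z_v(t)\big)\ge0.$$
By (4), $g_v$ is nondecreasing, and $\dot g_v\ge\gamma g_{v'}$ for each neighbor $v'$.

In any interval of length $T+2\tau$, each nonempty proper set of agents has an outgoing arc that persists, with one sign, for time $\tau$. Suppose that $g\ge\beta$ at all nodes of $\mathcal W$ belonging to one agent. Using $n-1$ such intervals, we obtain
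$$g\ge\min\{1,\gamma\tau\}^{n-1}\beta\quad\text{on all of }\mathcal W\text{ after a further time }\bar T. \tag{9}$$

(a) Take $\mathcal W=\{(i,b_i)\}$, where $b$ witnesses balance. At time $t'$, the value of $g$ at a minimizing node is the oscillation on $\mathcal W$. By (9), this oscillation contracts by a fixed factor in each period $\bar T$. It is initially at most $2\|x(t')\|_\infty$, and it bounds the modulus disagreement in this coordinate.

(b) Let $\mathcal W$ contain all nodes, and take $t'=t-\tau$. Put $R=\max_i|x_{ik}(t')|$, and choose signs $b_i$ with $b_ix_{ik}(t')\ge0$. Then $g\ge R$ at every node $(i,-b_i)$.

Some arc present during $[t,t+B]$ has $s^{ij}=-b_ib_j$. It makes $(j,-b_j)$ a neighbor of $(i,b_i)$ for time $\tau$ within $[t-\tau,t+B+\tau]$. At the end of this interval, $g\ge\min\{1,\gamma\tau\}R$ at both nodes of agent $i$. Now apply (9). $\square$

### 6.3 Proof of Theorem 3

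*(Step I: upper bound.)* Fix $B\ge T+\tau$, and divide time into cells $[jB,(j+1)B)$. Call a cell *bad* if $[jB,(j+2)B]$ is unbalanced, and *good* otherwise.

By Lemma 6(b), the norm contracts by a fixed factor whenever a fixed number of bad cells has passed. From the start of the $l$th bad cell onward, therefore,
$$\|x\|_\infty\le Ce^{-cl}\|x(0)\|_\infty.$$
Put $J=\log(\|x(0)\|_\infty/\varepsilon)\ge\log 2$. Since $\Delta\le\|x\|_\infty$, only $O(J)$ bad cells and $O(J)$ maximal runs of good cells contribute to $\mathcal T(\varepsilon)$.

The balanced intervals attached to two consecutive good cells overlap for time $B$. The union graph on the overlap is strongly connected, so their vectors $b$ agree up to sign. Each run of good cells is thus balanced. By Lemma 6(a), it contributes $O(J)$. This proves (i).

*(Step II: one pulse.)* Put
$$\delta=\frac{\gamma}{4L}\le\frac18,\qquad \tau_0=\frac{\gamma}{16L^2},\qquad \eta=\frac{\gamma\tau_0}4\le\frac\delta2.$$
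Use one coordinate, and suppose all agents have values in $[(1-\eta)R,R]$, where $R>0$ is the maximum. Apply the second mode for time $\tau_0$. By (8), speeds are at most $2LR$, so all values stay in $[(1-\delta)R,R]$.

By (4), an agent with an antagonistic neighbor has velocity at most
$$A\delta R-2\gamma(1-\delta)R\le-\gamma R.$$
By (8), an agent without one has velocity at least $-L\delta R=-\gamma R/4$. At the end of the pulse,
$$\Delta\ge\tfrac34\gamma\tau_0R-\eta R=\tfrac12\gamma\tau_0R.$$

Now wait in the cooperative mode. The values stay in $[(1-\delta)R,R]$, and (8) gives $\dot\Delta\ge-2L\Delta$. By Lemma 6(a), there is a fixed $B\ge\tau_0$ after which $\Delta\le\eta R/2$. From then on, the starting condition holds again with a maximum of at least $R/2$.

*(Step III: repeated pulses.)* Start with all values equal to $1$, and wait for time $B+l$ after pulse $l=0,1,\dots$. This signal has dwell time $\tau_0\ge\tau$ and is uniformly jointly strongly connected with window $2\tau_0$. Throughout waiting period $l$,
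$$\Delta\ge\tfrac12\gamma\tau_0\,2^{-l}e^{-2L(B+l)}.$$
For small $\varepsilon$, this exceeds $\varepsilon$ for all $l\le c'\log(1/\varepsilon)$, with $c'>0$ fixed. Summing the waiting times proves the lower bound. Only $O(\sqrt t)$ pulses occur before time $t$, which gives the claim in Remark 1.

For the last assertion, wait so long that $\chi\le4^{-l}$ at the end of pulse $l\ge1$. At those times, $\Delta/\chi\ge\gamma\tau_02^{l-1}$. $\square$

### 6.4 Proof of Theorem 4

Put
$$Z=\sum_{j=0}^D\kappa^j\ge2,\qquad \mu=\frac{\gamma\tau}Z,\qquad \eta=\frac\mu{10}.$$
Then $\gamma\tau\le1/20$, $\mu\le1/40$ and $\Lambda_D=1/(\mu\lambda_D)$. Fix $B\ge\tau$ with $2P_D(B)\le\eta$.

*(Step I: a potential valid for all signs.)* Fix a coordinate $k$ and an agent $o$. Let
$$Y_j=\max\{|x_{ik}|:\operatorname{dist}(o,i)\le j\},\qquad 0\le j\le D+1.$$
Suppose a lifted node $v$ attains $Y_j$, where $1\le j\le D$. Then $M_v\le Y_{j+1}$. We also have $m_v\le Y_{j-1}$. If $v$ belongs to an agent other than $o$, this follows from a neighbor closer to $o$. If it belongs to $o$, then $m_v\le Y_1\le Y_j=Y_0$. Thus (4) gives
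$$\dot Y_j\le A(Y_{j+1}-Y_j)-\gamma(Y_j-Y_{j-1}),\qquad 1\le j\le D.$$
For a node $v$ attaining $Y_0$, it gives
$$\dot Y_0\le L(Y_1-Y_0)-\gamma(Y_1-m_v).$$

Let $\Psi$ be the weighted average of $Y_0,\dots,Y_D$ with weights $\pi_0=1$ and $\pi_j=(\kappa+1)\kappa^{j-1}$. The total weight is less than $2Z$. The terms $Y_j-Y_{j-1}$ cancel in the weighted sum, leaving
$$\dot\Psi\le-\frac{\gamma}{2Z}(Y_1-m_v)\le0. \tag{10}$$

*(Step II: upper bound.)* A *phase* is a maximal interval with constant signs. Call it *long* if it is balanced and has length at least $2B$. Its *checkpoint* is the time $B$ after its start.

If $t$ lies outside the long phases, then $[t,t+2B]$ is unbalanced. Such times lie in bad cells of Section 6.3, taken with cell length $2B$ and window $T=\tau$. They contribute $O(\log(1/\varepsilon))$.

We claim that $\max_i|x_{ik}|$ contracts by the factor $e^{-\mu/2}$ between consecutive checkpoints. Let $R$ be its value at the first checkpoint. Let $t^*$ be the end of that phase, and let $b$ witness its balance. By Lemma 4, the values $b_ix_{ik}(t^*)$ have oscillation at most $\eta R$.

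We may assume $\max_i|x_{ik}(t^*)|>(1-\mu)R$, since otherwise the claim holds. By (8), throughout $[t^*,t^*+\tau]$ the values $b_ix_{ik}$ then have a common sign and moduli at least
$$(1-\mu-\eta-2L\tau)R\ge\tfrac34R.$$

At time $t^*$ some arc changes sign. Choose $o$ to be the agent that this arc enters. Then $Y_1-m_v\ge\frac32R$ during $[t^*,t^*+\tau)$. By (10), $\Psi\le(1-\frac34\mu)R$ at all later times. At the next checkpoint, Lemma 4 shows that the moduli differ by at most $\eta R$. Their maximum is therefore at most $\Psi+\eta R\le e^{-\mu/2}R$, as claimed.

Number the long phases $l=0,1,\dots$. The claim holds in each coordinate, so $\|x\|_\infty\le e^{-l\mu/2}$ at checkpoint $l$. The parts of long phases before their checkpoints thus contribute $O(\log(1/\varepsilon))$. At time $t$ after checkpoint $l$, and within its phase, $\Delta\le2Ce^{-l\mu/2-\lambda_Dt}$. Hence
$$\mathcal T^*(\varepsilon)\le\frac1{\lambda_D}\sum_{l\ge0}\Big(\log\frac{2C}\varepsilon-\frac{l\mu}2\Big)^++O\Big(\log\frac1\varepsilon\Big)=\Lambda_D\log^2\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big).$$

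*(Step III: a cycle with small loss.)* Use one coordinate, with $z_i=x_{i1}$, and choose agents $o,o'$ at distance $D$. A cycle starts from a state satisfying (6), where
$$R=\psi_0\ge\dots\ge\psi_D\ge(1-\eta)R>0.$$
Write $q_j=\psi_{j-1}-\psi_j$ for $1\le j\le D$, and $q_0=q_{D+1}=0$. Under $F^1$ with positive signs, $\dot\psi_j=Aq_j-\gamma q_{j+1}$. This flow conserves
$$\Phi=\frac1Z\sum_{j=0}^D\kappa^{D-j}\psi_j.$$
The cycle has three parts.

*Pulse.* For time $\tau$, use $F^1$ and make exactly the arcs entering $o'$ negative. On the path, while the values are positive, this replaces the last equation by
$$\dot\psi_D=-\gamma(\psi_D+\psi_{D-1}).$$
The gaps satisfy a linear system with nonnegative off-diagonal coefficients and nonnegative forcing, so they stay nonnegative. Also $\psi_0\le R$, and $\psi_D\ge(1-\eta-2\gamma\tau)R\ge0.89R$ throughout the pulse.

The bounds (6) persist. To see this, prescribe $z_{o'}=\psi_D$ and solve for the other agents. In the proof of Lemma 5, the node $o'$ then never attains a positive error. At the other nodes that proof is unchanged, because $\dot\psi_D\le0\le F^1(q_D,0)$. Now (6) shows that the largest value among the neighbors of $o'$ is $\psi_{D-1}$. Thus $z_{o'}$ solves its own equation as well, and this is the actual solution.

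During the pulse,
$$Z\dot\Phi=-\gamma(\psi_D+\psi_{D-1})-Aq_D\ge-\big(2\gamma+A(\eta+2\gamma\tau)\big)R\ge-2.25\gamma R.$$
At its end, $\Phi\ge(1-2.35\mu)R$ and $\psi_D\le(1-1.78\gamma\tau)R$. Since $\mu\le\gamma\tau/2$, the gaps sum to at least $\Phi-\psi_D\ge\gamma\tau R/2$.

*Recovery.* Use $F^1$ with positive signs for time $B$. The gaps obey
$$\dot q_j=Aq_{j-1}-Lq_j+\gamma q_{j+1}.$$
The time-$B$ transition matrix of this system has positive entries. Afterwards, therefore, every gap is at least $cR$, with $c\in(0,1)$ independent of the cycle. Theorem 1 gives $\psi_0-\psi_D\le\eta R/2$. Since $\Phi$ is conserved,
$$\psi_D\ge(1-2.4\mu)R\ge e^{-5\mu/2}R.$$

*Waiting.* Use $F^0$ with positive signs for any time at least $\tau$. The gaps obey
$$\dot q_j=F^0(q_{j-1},q_j)-F^0(q_j,q_{j+1}),$$
which satisfies the hypotheses of Kamke's theorem. They initially dominate the gaps of the solution $\phi$ of Section 5.4 with $\rho=cR/2$. At time $t$ into the wait, therefore,
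$$\Delta=\psi_0-\psi_D\ge cRP_D(t)\ge cRe^{-\lambda_Dt}.$$
The range of values only shrinks during the wait. The starting condition thus holds again, with a new maximum of at least $e^{-5\mu/2}R\ge R/2$.

*(Step IV: lower bound.)* Start with all values equal to $1$. Repeat the cycle with waiting time $\tau+\lambda_D^{-1}\log(1/\varepsilon)$. For $\varepsilon<c$,
$$\mathcal T^*(\varepsilon)\ge\frac1{\lambda_D}\sum_{l\ge0}\Big(\log\frac c\varepsilon-\frac{5l\mu}2\Big)^+\ge\frac{\Lambda_D}5\log^2\frac c\varepsilon.\qquad\square$$

## 7 Conclusions

On a fixed connected bidirectional graph, the cooperative worst case under the strict hyperrectangle condition is exactly that of a path with the same diameter. For unbalanced symmetric signs, a negative-walk length replaces the diameter. For Lipschitz signed systems with a dwell time and uniform joint strong connectivity, the worst-case time outside $\varepsilon$-agreement in absolute value has order $\log^2(1/\varepsilon)$. The exact worst case on a given directed graph, and the exact coefficient in Theorem 4, are not determined here.

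## Appendix: Proof of Corollary 1

(i) By Lemma 3, the differences $w_{j+1}-w_j$ are nonnegative. So (2) is a linear system $\dot w=-Qw$, and we may take $\rho=1$. The matrix $Q$ is self-adjoint for the inner product with weights $\kappa^j$. It is positive definite because
$$\langle w,Qw\rangle=\gamma\kappa\,w_1(w_1-w_0)+\gamma\sum_{j=2}^h\kappa^j(w_j-w_{j-1})^2.$$
Let $\lambda_D$ be its least eigenvalue. By the Perron–Frobenius theorem, it has a positive eigenvector. Normalize this vector first to have largest entry $1$, and then to have smallest entry $1$. Since $P_D=\max_jw_j$, comparison gives the two exponential bounds.

The vector $y=\int_0^\infty w\,dt$ solves $Qy=\mathbf 1$. Backward substitution gives
$$y_j-y_{j-1}=\frac1\gamma\sum_{l=0}^{h-j}\kappa^l.$$
Summing, with the convention for $y_0$, yields $y_h=S_D$. Since $P_D(t)\ge e^{-\lambda_Dt}$, we get $S_D\ge1/\lambda_D$.

The increments of $y$ are positive and decreasing, so $y_j\ge S_DD_j/D$, with $D_j$ as in Lemma 4. The plain average of $y_1,\dots,y_h$ is therefore at least $S_D/2$. Both $y_j$ and $\kappa^j$ are nondecreasing, so the weighted average is at least as large. Thus
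$$\frac1{\lambda_D}\ge\frac{\langle\mathbf 1,Q^{-1}\mathbf 1\rangle}{\langle\mathbf 1,\mathbf 1\rangle}\ge\frac{S_D}2.$$

(ii) Here $a(r)=\gamma r+Kr^\alpha$. Put $\beta_j=\alpha^{1-j}$ and $\beta=\beta_h>1$. For positive constants $c_j,\nu$, define $u$ by the boundary conventions and
$$u_j-u_{j-1}=c_j\xi^{\beta_j},\qquad \dot\xi=-\nu\xi^\beta,\qquad 0<\xi(0)\le1.$$
Then $u_h$ has order $t^{-1/(\beta-1)}$, and
$$-\nu\xi^\beta\sum_l c_l\beta_l\le\dot u_j\le-\tfrac12c_1\nu\xi^\beta.$$

For a subsolution, take $c_1=1$ and $Kc_{j+1}^\alpha=\gamma c_j$. The right side of (2) is then nonnegative for $j<h$, and equals $-\gamma c_h\xi^\beta$ for $j=h$. Choose $\nu=2\gamma c_h$, and $\xi(0)$ small enough that $u(0)\le\rho$.

For a supersolution, take $c_1=2\rho$, $\xi(0)=1$ and $a(c_{j+1})\le\gamma c_j/2$. The right side of (2) is then at most $-\gamma c_j\xi^\beta/2$, so a small $\nu$ suffices. Lemma 3 gives both bounds.

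(iii) We have $W_1=\rho e^{-2\gamma t}$ and $W_2=\rho e^{-\gamma t}$ for every $\omega$. If $\omega(r)\le Lr$, the solution for the modulus $Lr$ is an exponentially decaying supersolution.

Otherwise, concavity gives $\omega(r)/r\to\infty$ as $r\to0$. For every $L\ge2\gamma$, a small multiple of the solution for the modulus $Lr$ is then a subsolution. Hence $W_D(t,\rho)\ge c_Le^{-2t/S_D}$ for some $c_L>0$, with $S_D$ evaluated at $L$. For $D\ge3$ we have $S_D\to\infty$ as $L\to\infty$, which excludes every exponential rate. $\square$
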